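\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\El}{\mathcal{E}}
\newcommand{\Rf}{\mathcal{R}}
\newcommand{\Rp}{\mathcal{R}_{\mathrm p}}
\newcommand{\Gf}{\mathcal{G}}
\newcommand{\Gp}{\mathcal{G}_{\mathrm p}}
\newcommand{\Gap}{\text{\rm Dual-Gap}_N}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Cut}{\operatorname{Cut}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

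\title{The Online Duality Gap of Non-smooth Submodular-Concave Problems: Exact Exponents and a Curse of Dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how small the online duality gap of a sequence of non-smooth submodular-concave functions can be made when the saddle points move slowly and each function can be queried only a bounded number of times. Let $N$ be the number of rounds, $P$ the path length of the saddle points, and $m\ge2$ the dimension of the maximiser. For fixed dimensions and up to logarithmic factors, we show that the minimax gap is $N^{\frac{m-2}{m-1}}(1+P)^{\frac1{m-1}}$ for pure saddle points and $N^{\frac{m-2}{m-1}}+N^{\frac{m-1}{m}}P^{\frac1m}$ for fractional ones. In particular, for $m\ge4$ no such method has a gap of order $\sqrt N$, even if all the functions share a pure saddle point. The exponents persist with $o(\log N)$ queries per round, whereas $O(\log N)$ queries give a gap of $O(1+P)$. The upper bounds come from a zeroth-order method that detects a wrong minimiser by sampling the boundary of a level set.
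\end{abstract}

\section{Introduction}

This paper concerns sequences of problems
\begin{equation}\label{eq:main}
\min_{S\subset[n]}\ \max_{y\in\Y}\ f_k(S,y),\qquad k=0,\dots,N-1,
\end{equation}
where $\Y\subset\R^m$ is convex and compact and $f_k$ is submodular in $S$ and concave, but possibly non-smooth, in $y$. In each round a decision is made, a few values of $f_k$ are observed, and the function is replaced. The functions may change arbitrarily, provided that their saddle points trace a path of length at most $P$. Performance is measured by the sum of the duality gaps of the decisions.

Problem \eqref{eq:main} was introduced by Farzin, Pun, Braun, Summers and Shames \cite{farzin}, with real-time adversarial segmentation as an application. They prove two online bounds for a zeroth-order extragradient method, ZO-EG. The first gives $O(\sqrt{N(1+P)})$ for the \emph{restricted} gap, which compares a decision only with the saddle point. The second gives $O(\sqrt{N(1+\bar P)})$ for the duality gap, where $\bar P$ bounds the path length of the best responses to the method's own iterates. Best responses can jump in every round while the saddle point stays fixed. This leaves a natural question: \emph{what duality gap is achievable in terms of $P$ alone?}

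For minimisation the two gaps coincide, and two function values per round give the square-root rate in every dimension \cite{yang}. For games, the results that we know of need other quantities. The duality gap bounds for time-varying matrix games in \cite{zhang,anagnostides} involve the variation of the payoff matrices. The bounds for convex-concave games in \cite{meng} involve prediction errors or the path length of the comparators, which for the duality gap are again the best responses. In \cite{li}, online submodular-concave games are analysed through the number of changes in the ordering of the optimal minimiser, but the criterion is the restricted gap.

We answer the question up to logarithmic factors. With a bounded number of queries per round, the exponent of $N$ tends to one as $m$ grows and does not depend on $n$. The obstruction is that all evidence against a wrong minimiser can be hidden in a thin cone of maximisers, drawn afresh in every round. Pure saddle points, whose existence is the standing assumption of \cite{farzin}, save exactly one dimension in the dependence on $P$. The exponent stops depending on $m$ if the functions are smooth in $y$ or if logarithmically many queries are allowed. We also obtain the minimax rate for general non-smooth convex-concave games.

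Several ingredients are borrowed. The lower bound builds on the nested functions of Nemirovski and Yudin \cite{ny}; see \cite{braun} for a distributional version. We need the sharp exponent of the small probability that a few queries succeed, and obtain it by letting the slopes decay very slowly. The upper bound uses convex body chasing \cite{sellke,argue}, dyadic restarts \cite{daniely}, the constraint reduction of \cite{cutkosky}, and the idea from contextual pricing of cutting an ellipsoid only in directions where it is wide \cite{cohen}. Our test is a relative of the Buffon needle estimate of surface area \cite{kothari}. Here it serves to suppress false alarms, which is what gains the dimension in the pure case.

\noindent\emph{Outline:} Section~\ref{sec:prem} fixes the model and the tools. Section~\ref{sec:main} contains the algorithm and the bounds. Section~\ref{sec:ex} works out an example, and Section~\ref{sec:conc} lists open problems. Proofs and a complementary remark are in Appendices~\ref{app:proof} and~\ref{app:rem}.

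\noindent\emph{Notation:} We write $\|\cdot\|$ for the Euclidean norm, $B(c,r)$ for a closed ball, $e_i$ for a coordinate vector and $\chi_S$ for the characteristic vector of $S$. Throughout, $m,N\ge2$, $0\le P\le N$, and
\[
H=\lceil\log_2N\rceil,\qquad \Lambda=\{1,\tfrac12,\dots,2^{-H}\},\qquad \sigma=\frac{2^{-H}}{4m},\qquad L=\ln(nmN).
\]
In formal statements $O(\cdot)$ hides absolute constants. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide constants and powers of $\log N$, both of which may depend on the constraint sets and the query budget.

\section{Preliminaries}\label{sec:prem}

\subsection{Submodular-Concave Functions and the Duality Gap}

The numerical constants in the following assumption only fix the scale.

\begin{assumption}\label{as:main}
The set $\Y$ is convex and compact, has diameter at most $1$, and contains $B(0,\varrho)$ for some $\varrho>0$. Each $f_k:2^{[n]}\times\R^m\to\R$ is submodular in $S$, concave and $1$-Lipschitz in $y$, and satisfies $|f_k|\le1$ on $2^{[n]}\times\Y$.
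\end{assumption}

The Lov\'asz extension is $f_k^L(x,y)=\int_0^1f_k(\{i:x(i)>\tau\},y)\,d\tau$ for $x\in[0,1]^n$. It is convex-concave, and
\[
\phi_k(y):=\min_{S\subset[n]}f_k(S,y)=\min_{x\in[0,1]^n}f^L_k(x,y).
\]
Its value and a subgradient $g$ in $x$ are computed from $n+1$ values of $f_k(\cdot,y)$. This subgradient satisfies $\sum_{i\in S}g(i)\le f_k(S,y)-f_k(\emptyset,y)$ for all $S$, with equality for $S=[n]$ \cite{bach}. For $y\in\Y$, its positive and negative parts therefore have mass at most $2$ each, so $\|g\|_1\le4$.

Let $\Z=[0,1]^n\times\Y$ and $v_k=\max_\Y\phi_k$. A saddle point $z_k^*=(x_k^*,y_k^*)$ of $f^L_k$ on $\Z$ satisfies
\begin{equation}\label{eq:saddle}
f_k^L(x_k^*,y)\le v_k=\phi_k(y_k^*)\qquad\forall y\in\Y.
\end{equation}
It is \emph{pure} if $x_k^*\in\{0,1\}^n$, in which case it is a saddle point of $f_k$ itself.

\begin{definition}[Online Duality Gap, cf.\ \cite{farzin,zhang}]
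For decisions $z_k=(x_k,y_k)\in\Z$, let
\[
F_k(y)=f_k^L(x_k,y)-\phi_k(y_k),\qquad D_k=\max_{y\in\Y}F_k(y),\qquad \Gap=\sum_{k=0}^{N-1}D_k .
\]
\end{definition}

This is the quantity bounded in \cite[Sec.~3.3]{farzin}. Note that $F_k(y_k)\ge0$ and $D_k\le2$.

\subsection{Oracle Model and Minimax Gaps}

A \emph{probe} at $y\in\R^m$ gives access to the set function $f_k(\cdot,y)$. A \emph{$K$-probe method} is a randomised algorithm that, in round $k$, chooses $z_k$ and then makes at most $K$ adaptive probes of $f_k$. A lower bound for $K$ probes also holds for $K$ function values.

\begin{definition}[Minimax Gaps]
Consider the sequences $(f_k)$, fixed in advance, that satisfy Assumption~\ref{as:main} and have saddle points with $\sum_{k=1}^{N-1}\|z_k^*-z^*_{k-1}\|\le P$. We let $\Gf(N,P,K)$ be the infimum over $K$-probe methods of the supremum of $\E[\Gap]$ over these sequences. We define $\Gp(N,P,K)$ in the same way with all $z_k^*$ pure.
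\end{definition}

\subsection{Cuts, Linearisations and Chasing}

We use three known tools. For an ellipsoid $\El\subset\R^d$ with centre $c$, let $\omega(\El,g)=\max_{z\in\El}\ip g{z-c}$.

\begin{lemma}[Shallow Cuts, cf.\ \cite{gls}]\label{lm:cut}
For $g\ne0$ there is an ellipsoid $\Cut(\El,g)$ of volume at most $e^{-1/(32d)}\vol\El$ that contains $\{z\in\El:\ip g{z-c}\le\omega(\El,g)/(2d)\}$.
\end{lemma}

We set $\Cut(\El,0)=\El$.

\begin{lemma}[Linearisation, cf.\ \cite{lsv}]\label{lm:lin}
Let $h:\R^m\to\R$ be concave and $1$-Lipschitz, and let $p\in\Y$. From $m+1$ values of $h$ at random points arbitrarily close to $p$, one can compute $g$ with $\|g\|\le1$ such that, except with an arbitrarily small prescribed probability,
\begin{equation}\label{eq:acc}
h(y)\le h(p)+\ip g{y-p}+\sigma\qquad\forall y\in\Y.
\end{equation}
\end{lemma}

Short proofs of both lemmas are in Appendix~\ref{app:proof}. We call a linearisation \emph{accurate} if \eqref{eq:acc} holds. The failure probabilities are always chosen so that all linearisations in a run are accurate with probability at least $1-1/N$. To linearise $\phi_k$ at $p$, we find a minimiser $S$ of $f_k(\cdot,p)$ and linearise $f_k(S,\cdot)$, which majorises $\phi_k$ and equals it at $p$. This takes $m+2$ probes and also yields $\phi_k(p)$.

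\begin{theorem}[Convex Body Chasing, {\cite[Thm.~1.1]{sellke}}]\label{th:chase}
There is a deterministic online algorithm, the \emph{chaser}, that starts at $0\in\R^d$, receives non-empty compact convex sets one at a time, and moves to a point of each. Its total movement is at most $d$ times the length of any path from $0$ that visits these sets in order.
\end{theorem}

\section{Main Results}\label{sec:main}

We first describe the algorithm, and then show that it is optimal. The two rates are
\[
\Rp=N^{\frac{m-2}{m-1}}(1+P)^{\frac1{m-1}},\qquad \Rf=N^{\frac{m-2}{m-1}}+N^{\frac{m-1}m}P^{\frac1m}.
\]

\subsection{Zeroth-order Framework}

The maximiser follows the proposals of auxiliary ellipsoid methods, which we call scouts.

\begin{definition}[Scout]
A scout with tolerance $\lambda\in\Lambda$ stores an ellipsoid $\El\subset\R^m$ with centre $c$. A \emph{reset} sets $\El=B(0,2)$. Its \emph{proposal} is the projection $p$ of $c$ onto $\Y$. To \emph{activate} it on $h$, linearise $h$ at $p$ to obtain $g$, and put $\tilde g=g-(c-p)/\|c-p\|$, or $\tilde g=g$ if $c=p$. If $\omega(\El,\tilde g)>\lambda$, the scout \emph{cuts}, replacing $\El$ by $\Cut(\El,-\tilde g)$.
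\end{definition}

\begin{lemma}\label{lm:scout}
Suppose that, since its last reset, a scout has had only accurate linearisations, and that each function it was activated on has a maximiser over $\Y$ within distance $\lambda/(16m)$ of a fixed point of $\Y$. Then it has cut at most $T_\lambda=\lceil32m^2\ln(32m/\lambda)\rceil$ times since that reset, and each of these activations without a cut had $h(p)\ge\max_\Y h-2\lambda$.
\end{lemma}

The minimiser changes only when the following test raises an alarm.

\begin{definition}[Perimeter Test]
Given a function $F$, a point $y\in\Y$ and a level $\ell\in\Lambda$, draw $r\in\Lambda$ with probability proportional to $r$. Let
\[
C=\Y\cap B(y,r),\qquad G=\{y'\in C:F(y')\ge\ell\},\qquad \theta=2m\ell/r.
\]
Draw $w,u,u'$ independently and uniformly from $C$. Raise an \emph{alarm} with \emph{witness} $w$ if $w\in G$ and $w+\theta(u-u')\notin G$.
\end{definition}

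\begin{lemma}\label{lm:test}
Let $F$ be concave and $1$-Lipschitz with $F(y)\ge0$. The probability of an alarm is (i) always at most $2m^2(H+1)\ell$, and (ii) at least $(\ell/2)^{m-1}/64$ if $\max_\Y F\ge4\ell$.
\end{lemma}

Proofs of Lemmas~\ref{lm:scout} and~\ref{lm:test} are in Appendix~\ref{app:proof}. Part (i) is the reason for discarding most points of $G$. A drift of size $\ell$ in $y^*_k$ can make $G$ large even when $x_k$ is correct. If every $w\in G$ raised an alarm, a path of length $P$ could cause about $P/\ell$ false alarms. A convex subset of $C$ has a small perimeter whatever its volume, and this removes the factor $1/\ell$.

\begin{algorithm}[ht]
\caption{ZO-PT}\label{alg}
\begin{algorithmic}[1]
\STATE Input: $N$ and $\epsilon\in\Lambda$. Let $T=\lceil32n^2\ln(16\sqrt n/\epsilon)\rceil+1$ and $y_0=0$.
\STATE Let $\El_x$ be the ball circumscribed about $[0,1]^n$. Create a scout $(j,\lambda)$ with tolerance $\lambda$ for each $j\in\{0,\dots,H\}$ and $\lambda\in\Lambda$.
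\FOR{$k=0,\dots,N-1$}
\STATE Let $x_k$ be the centre of $\El_x$, and play $(x_k,y_k)$.
\STATE \textit{// (i) Maximiser}
\STATE Reset every scout $(j,\lambda)$ for which $2^j$ divides $k$.
\STATE Draw a scout uniformly, let $p_k$ be its proposal, and activate it on $\phi_k$.
\STATE Linearise $\phi_k$ at $y_k$ to obtain $g_k$.
\STATE Give the chaser $Q_k=\{y\in\Y:\phi_k(y_k)+\ip{g_k}{y-y_k}+\sigma\ge\phi_k(p_k)\}$, or $\Y$ if $Q_k=\emptyset$. Let $y_{k+1}$ be its new position.
\STATE \textit{// (ii) Minimiser}
\STATE Draw $\ell_k\in\Lambda$ uniformly. If $\ell_k\ge\epsilon$, run the perimeter test on $(F_k,y_k,\ell_k)$.
\IF{there is an alarm, with witness $w_k$}
\STATE Set $\El_x\leftarrow\Cut(\El_x,g_k')$, where $g_k'$ is the Lov\'asz subgradient of $f^L_k(\cdot,w_k)$ at $x_k$.
\STATE While the centre of $\El_x$ is outside $[0,1]^n$, cut with the outer normal of a violated facet.
\STATE As soon as $\El_x$ has been cut $T$ times since it was last initialised, stop cutting and re-initialise it.
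\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}[Per-round Cost]
Algorithm~\ref{alg} makes at most $2m+6$ probes per round. These amount to two submodular minimisations and $O(n+m)$ further values. With a strongly polynomial minimisation routine \cite{iff}, the number of function values per round is polynomial in $n$ and $m$ and independent of $N$.
\end{remark}

\subsection{Upper Bounds}

The error $\delta_k=v_k-\phi_k(y_k)\in[0,1]$ of the maximiser controls the false alarms.

\begin{lemma}\label{lm:track}
Under Assumption~\ref{as:main}, if the saddle points have path length at most $P$, then Algorithm~\ref{alg} satisfies $\E\sum_k\delta_k=O(m^3L^5(1+P))$.
\end{lemma}

\begin{theorem}\label{th:upper}
Let Assumption~\ref{as:main} hold and let the saddle points $z_k^*$ have path length at most $P$. There is $\kappa=O(n^2m^5L^7)$ such that Algorithm~\ref{alg} has the following guarantees.
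\begin{enumerate}
\item[(i)] If all $z_k^*$ are pure and $\epsilon=2^{-H}$, then $\E[\Gap]\le24\,\kappa^{\frac1{m-1}}\Rp$.
\item[(ii)] If $\epsilon$ is the smallest element of $\Lambda$ with $\epsilon\ge(P/N)^{1/m}$, then $\E[\Gap]\le24\,\kappa^{\frac1{m-1}}\Rf$.
\end{enumerate}
\end{theorem}

Both proofs are in Appendix~\ref{app:proof}. Part (i) needs no knowledge of $P$. Appendix~\ref{app:rem} shows that its rate can also be attained when every decision must be a set.

\subsection{Lower Bounds}

Write $y=(t,q)\in\R\times\R^{m-1}$ and let
\[
\Gamma=\Big(512+\frac{32\log_2(2N)}K\Big)^{3K}.
\]
This factor is polylogarithmic in $N$ for fixed $K$, and it is $N^{o(1)}$ for $K=o(\log N)$.

\begin{lemma}[Hidden Cone]\label{lm:cone}
Let $K\ge1$, $\zeta\in[1/(2N),1)$ and $\gamma=\zeta/\Gamma$. There are a random function $\Psi:\R^m\to\R$ and a random vector $c\in\R^{m-1}$ with $\|c\|\le\frac14$ such that:
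\begin{enumerate}
\item[(i)] $\Psi$ is convex, positively homogeneous and $\frac32$-Lipschitz, $\Psi(1,c)\le-\gamma$, and $\Psi(t,q)\ge\gamma|t|$ for $t\le0$.
\item[(ii)] An algorithm that evaluates $\Psi$ at $K$ adaptively chosen points finds a negative value with probability at most $\zeta^{m-1}$. This remains true if a suitably chosen subgradient is returned with each value.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{th:lower}
For all $n,K\ge1$ and every $\Y$ as in Assumption~\ref{as:main},
\[
\Gp(N,P,K)\ge\frac{\varrho\,\Rp}{400\,\Gamma},\qquad \Gf(N,P,K)\ge\frac{\varrho\,\Rf}{400\,\Gamma}.
\]
Both bounds hold even if probes also return suitably chosen supergradients in $y$. The first holds even if $z_k$ is chosen after the probes of round $k$.
\end{theorem}

Both proofs are in Appendix~\ref{app:proof}. Theorems~\ref{th:upper} and~\ref{th:lower} together give the answer to our question.

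\begin{corollary}\label{cor}
For fixed $n$, $m\ge2$, $\Y$ and $K\ge2m+6$, and uniformly in $P\in[0,N]$,
\[
\Gp(N,P,K)=\tilde\Theta\big(N^{\frac{m-2}{m-1}}(1+P)^{\frac1{m-1}}\big),\qquad
\Gf(N,P,K)=\tilde\Theta\big(N^{\frac{m-2}{m-1}}+N^{\frac{m-1}m}P^{\frac1m}\big).
\]
\end{corollary}

Thus a gap of $\tilde O(\sqrt{N(1+P)})$ is attainable for all $P$ exactly when $m\le3$ in the pure case, and exactly when $m=2$ in the fractional case. The last assertion of Theorem~\ref{th:lower} covers ZO-EG, which makes four probes per round and is evaluated at its extrapolated iterates. For $m\ge4$ its duality gap can be $\tilde\Omega(N^{2/3})$ with $P=0$, whatever its step sizes. This is consistent with \cite{farzin}, and shows that $\bar P$ cannot be replaced by $P$ there.

\subsection{The Role of the Assumptions}

The dependence of the exponent on $m$ requires both a small query budget and non-smoothness.

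\begin{proposition}\label{pr:more}
Let Assumption~\ref{as:main} hold and let the saddle points have path length at most $P$.
\begin{enumerate}
\item[(i)] With $O(m^3\ln(mN))$ probes per round, one can achieve $\E[\Gap]=O((n+m)(\sqrt n+P))$.
\item[(ii)] If every $f_k(S,\cdot)$ has an $M$-Lipschitz gradient, $M\ge2$, then with $O(m)$ probes per round one can achieve $\E[\Gap]=O\big(\sqrt{M(n+m)(\sqrt n+P)N}\big)$.
\end{enumerate}
\end{proposition}

Hence, for fixed dimensions with $m\ge3$ and $P=0$, a bounded gap is possible with $\Theta(\log N)$ probes per round, while $o(\log N)$ probes do not improve the exponent. The next result shows that without the combinatorial structure of the minimiser, the larger of the two dimensions sets the exponent.

\begin{proposition}\label{pr:cc}
Fix convex bodies $\mathcal X\subset\R^n$ and $\Y\subset\R^m$ with $n,m\ge2$, and fix $K\ge2(n+m)+7$. Consider functions that are convex-concave and $1$-Lipschitz on the unit neighbourhood of $\mathcal X\times\Y$, and whose saddle points have path length at most $P$. With $K$ function values per round, the minimax online duality gap is $\tilde\Theta\big(N^{\frac{d-2}{d-1}}+N^{\frac{d-1}d}P^{\frac1d}\big)$, where $d=\max\{n,m\}$.
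\end{proposition}

Both propositions are proved in Appendix~\ref{app:proof}.

\section{Illustrative Example}\label{sec:ex}

In high dimension the obstruction has a closed form. Let $n=1$ and $\Y=B(0,\frac12)$. Draw $S^*\in\{\emptyset,\{1\}\}$ uniformly, once, and draw independent uniform unit vectors $u_k$. Put
\[
h_k(y)=\tfrac23\big(\ip{u_k}y-\tfrac12\|y\|\big),\qquad f_k(S^*,y)=\min\{h_k(y),0\},\qquad f_k(S,y)=h_k(y)\ \text{ for }S\ne S^*.
\]
Then $(S^*,0)$ is a saddle point of every $f_k$, and every decision $(x,0)$ has restricted gap zero. However, $D_k\ge f_k^L(x_k,u_k/2)=|x_k-\chi_{S^*}|/6$. The best response to a wrong $x_k$ is $u_k/2$, which jumps in every round.

A probe reveals something about $S^*$ only if $\ip{u_k}y>\|y\|/2$. Orthonormalise the $K$ probes of a round in order, padding the frame if they are dependent. By rotational invariance, the coordinates of $u_k$ in this frame are distributed as its first $K$ standard coordinates. An informative probe requires their norm to exceed $\frac12$. For $K\le m/16$ this norm has mean at most $\frac14$. By concentration on the sphere, a round is then informative with probability at most $2e^{-c_0m}$, for an absolute constant $c_0>0$. Until such a round occurs, $x_k$ is independent of $S^*$. Therefore every $K$-probe method has $\E[\Gap]\ge N/24$ for all $N\le e^{c_0m}/4$, although the saddle point never moves.

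\section{Conclusions and Future Work}\label{sec:conc}

We determined the exponents of the minimax online duality gap in terms of the path length of the saddle points, for pure and for fractional saddle points. Several questions remain. The logarithmic factors in our two bounds do not match. We do not know whether a number of probes independent of $m$ attains the same exponents. Our lower bound for fractional saddle points requires the decision to precede the probes, and the rate in the other order is open. Finally, we counted exact function values only, and did not study noisy values or running time.

\appendix

\section{Proofs of Lemmas, Propositions and Theorems}\label{app:proof}

We begin with the two tools of Section~\ref{sec:prem}.

\begin{proof}[Proof of Lemma~\ref{lm:cut}]
After an affine change of variables, $\El$ is the unit ball and the half-space is $z(1)\le\beta$ with $\beta=1/(2d)$. The points to be kept satisfy $\|z\|^2+\beta(z(1)+1)(z(1)-\beta)\le1$. Completing the square gives
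\[
(1+\beta)\Big(z(1)+\frac{\beta(1-\beta)}{2(1+\beta)}\Big)^2+\sum_{i\ge2}z(i)^2\le1+\tfrac54\beta^2 .
\]
The squared ratio of the volume of this ellipsoid to $\vol\El$ is $(1+\frac54\beta^2)^d/(1+\beta)\le e^{5\beta/8-3\beta/4}=e^{-1/(16d)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:lin}]
Let $0<\rho\le\sigma/(4\sqrt m)$ and $\mu>0$. Draw $\xi$ uniformly from $p+[-\rho,\rho]^m$, put $\hat g(i)=(h(\xi+\mu e_i)-h(\xi))/\mu$, and let $g$ be the projection of $\hat g$ onto the unit ball. Almost surely $h$ is differentiable at all these points, and $\partial_ih(\xi+\mu e_i)\le\hat g(i)\le\partial_ih(\xi)$. The laws of $\xi$ and $\xi+\mu e_i$ are within total variation distance $\mu/(2\rho)$, and $|\partial_ih|\le1$. Hence
\[
\E\|g-\nabla h(\xi)\|\le\E\|\hat g-\nabla h(\xi)\|_1\le m\mu/\rho .
\]
By Markov's inequality, $\|g-\nabla h(\xi)\|\le\sigma/2$ except with probability $2m\mu/(\rho\sigma)$, which tends to zero with $\mu$. When this bound holds, every $y\in\Y$ satisfies
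\[
h(y)\le h(\xi)+\ip{\nabla h(\xi)}{y-\xi}\le h(p)+2\|\xi-p\|+\ip{\nabla h(\xi)}{y-p}\le h(p)+\ip g{y-p}+\sigma .\qedhere
\]
\end{proof}

Next, we analyse the components of Algorithm~\ref{alg}.

\begin{proof}[Proof of Lemma~\ref{lm:scout}]
Let $U\subset B(0,2)$ be the ball of radius $\rho=\lambda/(16m)$ about the fixed point. Since $p$ is the projection of $c$, we have $\ip{c-p}{c-y}\ge\|c-p\|^2$ for $y\in\Y$. Together with $\|g\|\le1$, this gives $\ip{\tilde g}{y-c}\ge\ip g{y-p}$ on $\Y$. For a maximiser $y^h\in U\cap\Y$ of $h$, \eqref{eq:acc} therefore yields
\begin{equation}\label{eq:scout}
\ip{\tilde g}{y^h-c}\ge\max_\Y h-h(p)-\sigma\ge-\sigma .
\end{equation}
As $\|\tilde g\|\le2$, every $y\in U$ has $\ip{-\tilde g}{y-c}\le\sigma+4\rho\le\lambda/(2m)$. A cut is made only if $\omega(\El,\tilde g)>\lambda$, so Lemma~\ref{lm:cut} shows that $U\subset\El$ is preserved. Comparing volumes, there are at most $32m^2\ln(2/\rho)\le T_\lambda$ cuts. If no cut is made, then $y^h\in\El$ and \eqref{eq:scout} give $\max_\Y h-h(p)\le\lambda+\sigma\le2\lambda$.
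\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:test}]
Let $s=\theta(u-u')$. For a compact convex set $A$, let $V_s(A)=\vol\{w\in A:w+s\notin A\}$. A line parallel to $s$ meets the latter set in length equal to the minimum of $\|s\|$ and the length of its chord in $A$. Hence $V_s$ is monotone under inclusion of convex sets. Given $r,u,u'$, the alarm probability is $V_s(G)/\vol C$. Each radius $r$ is drawn with probability between $r/2$ and $r$.

(i) If $\theta<1$, then the set $(1-\theta)C+\theta u'$ and its translate by $s$ both lie in $C$. Thus
\[
V_s(G)\le V_s(C)\le(1-(1-\theta)^m)\vol C\le m\theta\vol C .
\]
The resulting bound $V_s(G)\le m\theta\vol C$ is trivial for $\theta\ge1$. Summing $r\cdot m\theta=2m^2\ell$ over the $H+1$ radii proves (i).

(ii) Let $\bar y$ maximise $F$ over $\Y$, let $a=\|\bar y-y\|$, and consider the smallest $r\in\Lambda$ with $r\ge\max\{a,\ell\}$. Then $r\le2\max\{a,\ell\}$. The segment $I$ from $(y+\bar y)/2$ to $\bar y$ lies in $C$, and $F\ge2\ell$ on $I$ by concavity. Put
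\[
\theta'=\frac{\ell}{2r}=\frac\theta{4m}\le\frac12,\qquad W=(1-\theta')I+\theta'C\subset C .
\]
Every point of $W$ is within distance $2r\theta'=\ell$ of $I$, so $W\subset G$. The segment $(1-\theta')I$ has length at least $a/4$, and $\theta'C$ has diameter at most $\ell$. So $W$ contains $1+\lfloor a/(4\ell)\rfloor\ge r/(8\ell)$ translates of $\theta'C$ with disjoint interiors, and
\[
\vol W\ge\frac r{8\ell}\Big(\frac\ell{2r}\Big)^m\vol C .
\]
Since $m\ge2$, there is a unit vector $e$ orthogonal to $\bar y-y$. If $C$ has width $b$ in direction $e$, then $W$ has width $\theta'b$. Joining a section of $C$ orthogonal to $e$ to two points of $C$ that are extreme in the directions $\pm e$ shows that the section has area at most $m\vol C/b$. The density of $\ip eu$ is therefore at most $m/b$, and $|\ip e{u-u'}|>b/(4m)$ with probability at least $\frac12$. In that case $|\ip es|>\theta'b$, so $V_s(G)\ge V_s(W)=\vol W$. The alarm probability is thus at least
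\[
\frac r2\cdot\frac12\cdot\frac r{8\ell}\Big(\frac\ell{2r}\Big)^m=\frac{r^{2-m}}{64}\Big(\frac\ell2\Big)^{m-1}\ge\frac1{64}\Big(\frac\ell2\Big)^{m-1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:track}]
For each $\lambda\in\Lambda$, split the rounds greedily into $\lambda$-phases: a phase that starts at $a$ lasts as long as $\|y_k^*-y_a^*\|\le\lambda/(16m)$. There are at most $1+16mP/\lambda$ phases.

For $k$ in the phase starting at $a$, let $j_\lambda(k)$ be the largest $j\le H$ such that $[a,k]$ contains a multiple of $2^j$. This multiple is unique, by maximality if $j<H$ and because $k<2^H$ if $j=H$. Hence, in all rounds of the phase with $j_\lambda(k)=j$, the last reset of scout $(j,\lambda)$ took place in one and the same round of the phase.

Call round $k$ \emph{matched} if $4\lambda\le\delta_k<8\lambda$ for some $\lambda\in\Lambda$ and the scout drawn is $(j_\lambda(k),\lambda)$. Given the past, a round with $\delta_k\ge4\cdot2^{-H}$ is matched with probability $(H+1)^{-2}$. Therefore
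\begin{equation}\label{eq:match}
\E\sum_k\delta_k\le4+(H+1)^2\,\E\sum_{k\text{ matched}}\delta_k .
\end{equation}
Runs with an inaccurate linearisation contribute at most $1$ to the last expectation. Consider any other run.

By Lemma~\ref{lm:scout}, a $\lambda$-phase has at most $(H+1)T_\lambda$ matched rounds in which a scout of tolerance $\lambda$ cuts. So the matched rounds with a cut contribute at most
\[
\sum_{\lambda\in\Lambda}8\lambda\,(1+16mP/\lambda)(H+1)T_\lambda=O(m^3L^3(1+P)).
\]
In a matched round without a cut, Lemma~\ref{lm:scout} gives $\phi_k(p_k)-\phi_k(y_k)\ge\delta_k-2\lambda\ge\delta_k/2$. By accuracy, $y_k^*\in Q_k$ for every $k$. Hence $y_{k+1}\in Q_k$, which gives $\phi_k(p_k)-\phi_k(y_k)\le\|y_{k+1}-y_k\|+\sigma$. By Theorem~\ref{th:chase}, $\sum_k\|y_{k+1}-y_k\|\le m(1+P)$. These rounds therefore contribute at most $2m(1+P)+2N\sigma$. Substituting both bounds in \eqref{eq:match} completes the proof.
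\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Let $A$ be the number of alarms. We bound the gap in terms of $A$, and then bound $A$.

\emph{A large gap causes alarms.} If $D_k\ge4\epsilon$, there is $\ell\in\Lambda$ with $\ell\ge\epsilon$ and $4\ell\le D_k<8\ell$. By Lemma~\ref{lm:test}(ii), given the past, round $k$ has an alarm with probability at least $(D_k/16)^{m-1}/(64(H+1))$. Jensen's inequality gives
\begin{equation}\label{eq:gapalarm}
\E[\Gap]\le4\epsilon N+16N\Big(\frac{64(H+1)\,\E A}N\Big)^{\frac1{m-1}}.
\end{equation}

\emph{False alarms are rare.} Call an alarm \emph{false} if $\ell_k<2\delta_k$, and let $A_0$ be the number of false alarms. By Lemma~\ref{lm:test}(i), given the past, a false alarm has probability at most $\sum_{\ell\in\Lambda,\,\ell<2\delta_k}2m^2\ell\le8m^2\delta_k$. By Lemma~\ref{lm:track}, $\E A_0=O(m^5L^5(1+P))$.

\emph{The other alarms make progress.} At an alarm that is not false, \eqref{eq:saddle} and $F_k(w_k)\ge\ell_k$ give
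\begin{equation}\label{eq:deep}
\ip{g_k'}{x_k^*-x_k}\le f_k^L(x_k^*,w_k)-f_k^L(x_k,w_k)\le\delta_k-\ell_k\le-\epsilon/2 .
\end{equation}
The re-initialisations of $\El_x$ split the rounds into epochs, each with at most $T$ alarms. Take a completed epoch with first round $a$ and no false alarm. Suppose that $\|x_k^*-x_a^*\|\le\epsilon/16$ throughout it, and let
\[
U=x_a^*+\tfrac\epsilon{16}\big([0,1]^n-x_a^*\big)\subset[0,1]^n .
\]
Every $x\in U$ has $\|x-x_k^*\|_\infty\le\epsilon/8$. By \eqref{eq:deep} and $\|g'_k\|_1\le4$, each alarm of the epoch has $g_k'\ne0$ and $\ip{g_k'}{x-x_k}\le0$ on $U$. So all $T$ cuts, including those by facets, keep $U$. Lemma~\ref{lm:cut} then gives $(\epsilon/16)^n\le n^{n/2}e^{-T/(32n)}$, contradicting the choice of $T$.

Consequently, every completed epoch contains a false alarm or a movement of $x^*_k$ by more than $\epsilon/16$. In the pure case such a movement has length at least $1$. Hence $A\le T(1+A_0+16P/\epsilon)$ in general, and $A\le T(1+A_0+P)$ in the pure case. Since $T=O(n^2L)$, there is $\kappa=O(n^2m^5L^7)$ with $\kappa\ge1$ such that $64(H+1)\E A$ is at most $\kappa(1+P/\epsilon)$ in general and at most $\kappa(1+P)$ in the pure case.

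Part (i) now follows from \eqref{eq:gapalarm} and $\epsilon N\le1\le\Rp$. In part (ii), $\epsilon N\le\max\{1,2N(P/N)^{1/m}\}\le2\Rf$ and $P/(\epsilon N)\le(P/N)^{(m-1)/m}$. So \eqref{eq:gapalarm} is at most $8\Rf+16\kappa^{1/(m-1)}\Rf$.
\end{proof}

We now turn to the lower bound. In the next two proofs, $d=m-1$.

\begin{proof}[Proof of Lemma~\ref{lm:cone}]
\emph{Parameters.} Let $J$ be the least integer $J\ge2K$ with $(8J/K)^{2K}2^{-J}\le\zeta$. The value $J=2K$ fails this inequality. Since $(8a)^2\le2^{a/2}$ for $a\ge32$, the value $32K+\lfloor2\log_2(2N)\rfloor$ satisfies it. Thus $\eta=K/J$ satisfies $\eta<\frac12$ and $(16/\eta)^{3K}\le\Gamma$. By minimality, $2^{-J}\ge\frac\zeta2(\eta/8)^{2K}$. Put $r_j=2^{-j}$ and $\alpha_j=(1-\eta)^j$. Then $\alpha_J\ge4^{-\eta J}=4^{-K}$, and
\begin{equation}\label{eq:depth}
\tfrac14\eta\alpha_Jr_J\ge\zeta(\eta/16)^{3K}\ge\gamma .
\end{equation}

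\emph{Construction.} Let $c_0=0$ and $c_{j+1}=c_j+\xi_j$, where the $\xi_j$ are independent and uniform on $B(0,\eta r_j/4)\subset\R^d$. Define
\[
\Psi_j(t,q)=\alpha_j\big(\|q-tc_j\|-\tfrac34\eta r_jt\big),\qquad\Psi=\max_{0\le j\le J}\Psi_j,\qquad c=c_J .
\]
For $i\ge j$ we have $\|c_i-c_j\|\le\eta r_j/2$. In particular $\|c_j\|\le\frac14$, so each $\Psi_j$ is convex, positively homogeneous and Lipschitz with constant $\sqrt{17/16}+\frac38<\frac32$. By \eqref{eq:depth}, $\Psi_j(1,c)\le-\eta\alpha_jr_j/4\le-\gamma$. For $t\le0$ we have $\Psi\ge\Psi_0\ge\frac34\eta|t|\ge\gamma|t|$. This proves (i).

\emph{Locality.} The open cones $O_j=\{(t,q):\|q-tc_j\|<r_jt\}$ satisfy $O_0\supset\dots\supset O_J$, because $r_{j+1}+\eta r_j/4\le r_j$. By the triangle inequality,
\[
\Psi_j-\Psi_{j+1}\ge\eta\alpha_j\|q-tc_j\|-\tfrac14\eta\alpha_jr_j|t|-\tfrac34\eta t\,(\alpha_jr_j-\alpha_{j+1}r_{j+1}).
\]
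The last bracket lies between $\alpha_jr_j/2$ and $\alpha_jr_j$. So the right-hand side is non-negative for $t\le0$, and it is at least $\eta\alpha_j(\|q-tc_j\|-r_jt)$ for $t>0$. Hence $\Psi_j\ge\Psi_{j+1}$ outside $O_j$, and
\begin{equation}\label{eq:local}
\Psi=\max_{j\le i}\Psi_j\quad\text{outside }O_i .
\end{equation}
Moreover, $\{\Psi<0\}\subset\{\Psi_J<0\}\subset O_J$. As a subgradient of $\Psi$ we return a subgradient of $\Psi_j$, selected by a fixed rule, for the least $j$ attaining the maximum.

\emph{Success probability.} We may assume that the algorithm is deterministic. The \emph{depth} of a point is the number of cones $O_0,\dots,O_J$ containing it. Let $i_s$ be the largest depth among the first $s$ queries, with $i_0=0$. Success requires $i_K=J+1$. After query $s$, reveal $i_s$ and $c_0,\dots,c_{\min\{i_s,J\}}$. By \eqref{eq:local}, these determine the answers so far.

For $i\le J$, the event $\{i_s=i\}$ and the transcript on that event are determined by $c_0,\dots,c_i$. Given such a transcript, $\xi_i,\xi_{i+1},\dots$ thus keep their original law. For $i'\ge i+2$, the next query $(t,q)$ has depth $i'$ only if $t>0$ and $\|q/t-c_{i'-1}\|<r_{i'-1}$. Conditioning on all increments but $\xi_i$ gives
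\[
\Pr(i_{s+1}=i'\mid\text{transcript})\le\Big(\frac{4r_{i'-1}}{\eta r_i}\Big)^d=\Big(\frac8\eta\Big)^d2^{-d(i'-i)} .
\]
For $i'\in\{i,i+1\}$, including $i'=i=J+1$, the last expression exceeds $1$ and the bound is trivial. The number of sequences $0=i_0\le\dots\le i_K=J+1$ is $\binom{J+K}{K-1}\le\binom{J+K}K\le(e(J+K)/K)^K\le(8/\eta)^K$. Therefore
\[
\Pr(i_K=J+1)\le(8/\eta)^{K(d+1)}2^{-d(J+1)}\le\big((8/\eta)^{2K}2^{-J}\big)^d\le\zeta^d .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Split the rounds into blocks of length $N_0\le N$, the last one possibly shorter. Let $\zeta=(2N_0)^{-1/d}$ and $\gamma=\zeta/\Gamma$. Each block receives a fair bit $b$. Each round receives a fair bit $\tau$ and a copy of $(\Psi,c)$ from Lemma~\ref{lm:cone}. All of these are independent. For $\beta\in\{0,1\}$, let
\[
\Psi^\beta(t,q)=\max\{\Psi(t,q),-\beta\gamma t\},\qquad y^\circ=\tfrac\varrho2(1,c)\in\Y .
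\]
By Lemma~\ref{lm:cone}(i), $\Psi^0=\Psi^1=\Psi$ wherever $\Psi\ge0$, and $\Psi^\beta(y^\circ)=-\beta\gamma\varrho/2$. The cost of the round is
\begin{align*}
\text{pure case:}\quad&3f_k(S,y)=-\Psi^{|\chi_S(1)-b|}(y),\\
\text{fractional case:}\quad&3f_k(S,y)=-\Psi^{|\tau-b|}(y)+(2\tau-1)(\chi_S(1)-\tau\gamma)\,t .
\end{align*}
Both functions are modular in $S$, concave and $1$-Lipschitz in $y$, and zero at $y=0$. So Assumption~\ref{as:main} holds.

\emph{Saddle points and gaps.} Let $x_k^*=be_1$ in the pure case and $x_k^*=b\gamma e_1$ in the fractional case. In the latter, with $\beta=|\tau-b|$,
\[
3f_k^L(x,y)=-\big(\Psi^\beta(y)+\beta\gamma t\big)+(2\tau-1)(x(1)-b\gamma)\,t .
\]
In both cases $f_k^L(x_k^*,\cdot)\le0$ and $f^L_k(\cdot,0)=0$. Thus $(x_k^*,0)$ is a saddle point, $\phi_k\le0$, and $D_k\ge\max\{f_k^L(x_k,y^\circ),0\}$. In the two cases this reads
\begin{equation}\label{eq:lowgap}
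D_k\ge\frac{\varrho\gamma}6|x_k(1)-b|,\qquad D_k\ge\frac\varrho6\max\{(2\tau-1)(x_k(1)-b\gamma),0\}.
\end{equation}
For fixed $x_k$, the first bound averages over $b$ to $\varrho\gamma/12$. The second averages over $(b,\tau)$ to at least $\varrho\gamma/24$.

\emph{The bit stays hidden.} Call a probe a \emph{hit} if $\Psi<0$ there. If supergradients are required, use the subgradient of Lemma~\ref{lm:cone} for $\Psi^\beta$ wherever $\Psi^\beta=\Psi$, and the gradient of $-\beta\gamma t$ elsewhere. The answer to a probe that is not a hit then does not depend on $b$.

Given all other randomness, the answers in a round can be computed from evaluations of its $\Psi$ at the probes. By Lemma~\ref{lm:cone}(ii), the round contains a hit with probability at most $\zeta^d=1/(2N_0)$. Let $\mathcal A_k$ be the event that the current block has no hit before $z_k$ is chosen. Then $\Pr(\mathcal A_k)\ge\frac12$, whether $z_k$ is chosen before or after the probes of round $k$.

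Fix all randomness except the current $b$. The two resulting runs coincide until the first hit of the block. So neither $\mathcal A_k$ nor the value of $x_k$ on it depends on $b$. If $z_k$ precedes the probes, they do not depend on the current $\tau$ either. By \eqref{eq:lowgap}, in both cases
\begin{equation}\label{eq:lowsum}
\E[\Gap]\ge\frac{\varrho N\zeta}{48\,\Gamma}.
\end{equation}

\emph{Block length.} In the pure case take $N_0=\lceil N/(1+\lfloor P\rfloor)\rceil\le4N/(1+P)$. There are at most $1+\lfloor P\rfloor$ blocks, so the path length is at most $P$. Also $N\zeta\ge\Rp/8$.

In the fractional case take $N_0=\min\{N,\lceil(N/P)^{d/m}\rceil\}$, with $N_0=N$ if $P=0$. If $N_0=N$, the path length is zero. Otherwise it is at most $\gamma N/N_0\le NN_0^{-m/d}\le P$. Moreover, $\zeta\ge\frac12N^{-1/d}$ and $\zeta\ge\frac14(P/N)^{1/m}$, so $N\zeta\ge\Rf/6$.

Every realisation of the sequence is thus admissible. For each method, at least one of them has expected gap no smaller than the bound in \eqref{eq:lowsum}.
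\end{proof}

Finally, we prove the two propositions. Runs with an inaccurate linearisation contribute $O(1)$ to each expectation below, and we ignore them.

\begin{proof}[Proof of Proposition~\ref{pr:more}]
Let $z_k$ be the position of a chaser in $\R^{n+m}$. In round $k$, choose $w_k\in\Y$ as described below, and compute $g_k$ and $g_k'$ as in Algorithm~\ref{alg}. Give the chaser the set
\[
\{(x,y)\in\Z:F_k(w_k)+\ip{g_k'}{x-x_k}-\ip{g_k}{y-y_k}\le\sigma\},
\]
or $\Z$ if this set is empty. By \eqref{eq:saddle}, \eqref{eq:acc} and convexity, it contains $z_k^*$. Hence $F_k(w_k)\le5\|z_{k+1}-z_k\|+\sigma$, and Theorem~\ref{th:chase} gives
\begin{equation}\label{eq:joint}
\sum_kF_k(w_k)=O((n+m)(\sqrt n+P)).
\end{equation}

(i) Activate a fresh scout with $\lambda=2^{-H}$ on $F_k$ until it does not cut, at most $T_\lambda+1$ times. Let $w_k$ be its last proposal. By Lemma~\ref{lm:scout}, $F_k(w_k)\ge D_k-2/N$, and \eqref{eq:joint} proves (i).

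(ii) Forward differences give $\hat g$ with $\|\hat g-\nabla F_k(y_k)\|\le\sigma$. Let $w_k$ maximise $\ip{\hat g}{y-y_k}-\frac M2\|y-y_k\|^2$ over $\Y$. Compare it with $y_k+s(\bar y-y_k)$, where $\bar y$ maximises $F_k$ over $\Y$ and $s=D_k/M\le1$. Smoothness and concavity give
\[
F_k(w_k)\ge(1-s)F_k(y_k)+sD_k-\tfrac M2s^2-2\sigma\ge\frac{D_k^2}{2M}-2\sigma .
\]
Now (ii) follows from \eqref{eq:joint} and the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:cc}]
By exchanging the players we may assume that $d=m\ge n$. Translating and rescaling the sets and the functions changes only constants.

For the lower bound, arrange that $0,e_1\in\mathcal X$. Use a constant multiple of the functions $f_k^L$ from the fractional case of Theorem~\ref{th:lower}, extended affinely in $x$. That proof applies to any real value of $x_k(1)$.

For the upper bound, arrange that $\Z=\mathcal X\times\Y$ contains $0$ and has diameter at most $1$, and that $f_k$ is $\frac12$-Lipschitz. Choose $\epsilon$ as in Theorem~\ref{th:upper}(ii). Play the proposal $z_k$ of a single scout on $\Z$ with tolerance $\epsilon$, with $n+m$ in place of $m$ in $\sigma$ and in Lemma~\ref{lm:scout}. Draw $\ell\in\Lambda$ uniformly. If $\ell\ge4\epsilon$, run the perimeter test on $f_k(x_k,\cdot)-f_k(z_k)$ at $y_k\in\Y$, and on $f_k(z_k)-f_k(\cdot,y_k)$ at $x_k\in\mathcal X$.

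One of these functions has maximum at least $D_k/2$. By Lemma~\ref{lm:test}(ii) and $n\le m$, an alarm has probability $\tilde\Omega(D_k^{m-1})$ whenever $D_k\ge32\epsilon$. An alarm provides $(x',y')\in\Z$ such that the convex $1$-Lipschitz function $\Phi(x,y)=f_k(x,y')-f_k(x',y)$ satisfies $\Phi(z_k)\ge4\epsilon$. In a round with an alarm, activate the scout once on $h=-\max\{\Phi,0\}$. Reset it after every $T_\epsilon+1$ activations.

Since $\Phi(z_k^*)\le0$, the point $z_k^*$ maximises $h$, and $h(z_k)\le\max h-4\epsilon$. By Lemma~\ref{lm:scout}, the saddle point must move by more than $\epsilon/(16(n+m))$ between consecutive resets. So there are $\tilde O(1+P/\epsilon)$ rounds with an alarm. Jensen's inequality, used as in \eqref{eq:gapalarm}, gives the bound $\tilde O(\Rf)$.
\end{proof}

\section{Complementary Remark on Section~\ref{sec:main}}\label{app:rem}

\begin{remark}[Decisions That Are Sets]
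A fractional $x_k$ represents a random set, and $D_k$ takes the maximum over $y$ outside the expectation. In the pure case the same rate is attainable with $x_k\in\{0,1\}^n$, so that the maximiser responds to the set actually played. Replace $\El_x$ by a cyclic ordering of the $2^n$ sets, and move to the next set at each alarm. Suppose that $x_k^*$ is constant during $2^n$ consecutive alarms. Then one of them has $x_k=x_k^*$, so $\ell_k\le F_k(w_k)\le\delta_k$ and this alarm is false. Hence $A\le2^n(1+A_0+P)$, and \eqref{eq:gapalarm} gives Theorem~\ref{th:upper}(i) with $\kappa=O(2^nm^5L^6)$. Since Theorem~\ref{th:lower} covers such methods, their minimax gap is also $\tilde\Theta(\Rp)$.
\end{remark}

\end{document}
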